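# Sharp Moment Conditions for Randomization Tests with Staggered Adoption of Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the bounded-covariate assumption behind the first-adopter randomization test of Shaikh and Toulis (2021) can be relaxed. We take units to be i.i.d., with $d$ time-invariant covariates that are not confined to a hyperplane. Adoption times follow a correctly specified Cox model, fitted by partial likelihood. We first show that, if the covariates have two moments, the feasible and infeasible $p$-values agree asymptotically for every Cox coefficient, so the test is asymptotically valid. With $m<2$ moments, the same holds outside a set of coefficients of Hausdorff dimension at most $d-1+(2-m)/(1+m)$, and hence for almost every coefficient when $m>1/2$. We then show that these conclusions are sharp for $d\ge2$ and nominal levels up to $1/2$. The dimension bound is attained for $1/2\le m<2$, and for $m<1/2$ the test can over-reject at almost every coefficient. In the same examples, every procedure that uses only the order of the observed adoption times fails to recover the infeasible $p$-value on an equally large set. Finally, with four covariates, every moment condition weaker than two moments allows the rejection probability under the null hypothesis to tend to one along a subsequence, although the Cox estimator is consistent.

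## 1 Introduction

This paper studies the conditions under which a randomization test for staggered adoption may be run with estimated assignment probabilities. Shaikh and Toulis (2021) observe that a Cox model for adoption times determines the probability that each unit adopts first. They use these probabilities to weight the placebo test of Abadie, Diamond and Hainmueller (2010). With the true Cox coefficient, the weighted test controls size in finite samples. Their main theorem shows that it does so asymptotically with a consistent estimator, provided that the covariates have bounded support.

Bounded support may look like a technical convenience, but the test gives it a real role. The first adopter tends to be a unit with an extreme hazard, and estimation error enters that unit's weight multiplied by its covariates. We determine which moment conditions can replace bounded support. We assume i.i.d. units and time-invariant covariates, as in the simulations of Shaikh and Toulis, and we use the partial likelihood estimator that they recommend.

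There are two thresholds. Two moments give validity for every value of the coefficient, and slightly more than half a moment gives validity for almost every value. With at least two covariates, neither number can be lowered. Between them, we find the exact worst-case Hausdorff dimension of the set of coefficients at which the test fails. No other estimator based on the adoption order can recover the infeasible test outside a smaller set. Our last result shows that the failure below two moments can be complete: three irrelevant covariates with heavy tails can drive the null rejection probability to one.

Our analysis is closest to Theorem 3.1 of Shaikh and Toulis (2021), and we know of no later result that relaxes its support condition. Firpo and Possebom (2018) and Lei and Sudijono (2024) study the sensitivity and the resolution of placebo tests, rather than the estimation of their weights. The classical theory of the Cox estimator (Tsiatis, 1981; Andersen and Gill, 1982) imposes integrability conditions on exponentials of the covariates, so we derive the rates we need directly. Chardon, Pathak and Zhivotovskiy (2026) show that the worst-case log-likelihood ratio in logistic regression grows logarithmically in the sample size once there are three coefficients. Our last example also draws a large spurious likelihood gain from three coefficients. It must in addition convert that gain into an error of prescribed sign in the weights, for a single covariate distribution with nearly two moments.

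We proceed as follows. Section 2 gives the setup. Section 3 states the results, and Section 4 explains the examples behind them. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Notation

Unit $i\in\{1,\dots,n\}$ has covariates $X_i\in\mathbf R^d$ and adopts treatment at time $T_i$. Outcomes $Y_{i,t}=Y_{i,t}(T_i)$ are recorded at $t=1,\dots,t_{\max}$, and adoption times are censored at $t_{\max}$. A superscript $(n)$ collects a variable over all units. The null hypothesis states that the distribution of the potential outcomes given $X^{(n)}$ is the same for every vector of adoption times.

**Assumption 2.1** (*Unconfoundedness*). The potential outcomes are independent of $T^{(n)}$ given $X^{(n)}$.

**Assumption 2.2** (*Cox model with i.i.d. units*). The pairs $(X_i,T_i)$ are i.i.d. The law $\nu$ of $X_i$ is not concentrated on an affine hyperplane. Given $X_i$, the hazard of $T_i$ is $\lambda(t)\exp(X_i'\beta)$, where $\Lambda(t)=\int_0^t\lambda$ is finite, $\Lambda(t_{\max})>0$ and $\Lambda(\infty)=\infty$.

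Let $I_1,\dots,I_n$ list the units in order of adoption. Let $\mathcal R_j=\{I_j,\dots,I_n\}$, and let $M$ be the number of adoptions by $t_{\max}$. We call $X_i'b$ the *index* of unit $i$ at $b$, and $\exp(X_i'b)$ its *weight*. The estimator $\hat\beta_n$ maximizes the concave function
$$\ell(b)=\sum_{j\le M}\log P_b(I_j\mid\mathcal R_j),\qquad P_b(i\mid\mathcal R)=\frac{\exp(X_i'b)}{\sum_{l\in\mathcal R}\exp(X_l'b)},$$
over $\mathbf R^d$. Write $\omega_i(b)=P_b(i\mid\mathcal R_1)$. For test statistics $S_i=S_n(i,Y^{(n)},T_{I_1},X^{(n)})$, define
$$p_n(b)=\sum_{i\le n}\omega_i(b)\,\mathbf 1\{S_i\ge S_{I_1}\}.$$

Lemmas 3.1 and 3.2 of Shaikh and Toulis (2021) imply that, under our assumptions and the null hypothesis,
$$P\{p_n(\beta)\le\alpha\}\le\alpha\quad\text{for all }\alpha\in(0,1).\tag{1}$$
Their feasible test is $\phi_n=\mathbf 1\{p_n(\hat\beta_n)\le\alpha\}$. We set its $p$-value to one if $\ell$ has no unique maximizer, an event whose probability tends to zero.

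A sequence of statistics $\tilde p_n\in[0,1]$ *tracks* the infeasible $p$-value at $\beta$ if $\tilde p_n-p_n(\beta)\to0$ in probability when $\beta$ is the true coefficient. It is *order-based* if it is a function of $X^{(n)}$, $Y^{(n)}$ and $(I_1,\dots,I_M)$. Finally, let
$$s(m)=\frac{2-m}{1+m},$$
so that $s(2)=0$ and $s(1/2)=1$.

## 3 Main Results

We begin with the estimator, whose consistency requires no tail condition.

**Lemma 3.1.** *Under Assumption 2.2, $\hat\beta_n-\beta=O_P(\sqrt{\log n/n})$. If also $E\|X_i\|^2<\infty$, then $\hat\beta_n-\beta=O_P(n^{-1/2})$.*

Our first theorem replaces bounded support with moment conditions.

**Theorem 3.1.** *Suppose Assumption 2.2 holds. The following statements are true for any outcomes and any test statistic.*

*(a) If $E\|X_i\|^2<\infty$, then $p_n(\hat\beta_n)$ tracks the infeasible $p$-value at every $\beta$.*

*(b) If $E\|X_i\|^m<\infty$ for some $m\in(0,2)$, then it does so at every $\beta$ outside a set $\mathcal E$ that depends only on $\nu$ and has Hausdorff dimension at most $d-1+s(m)$. In particular, $\mathcal E$ has Lebesgue measure zero if $m>1/2$.*

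*At each such $\beta$, Assumption 2.1 and the null hypothesis imply $\limsup_nE[\phi_n]\le\alpha$.*

Part (a) covers Gaussian and lognormal covariates, for example. Part (b) covers Cauchy covariates, with an exceptional set of dimension at most $d-1/2$.

Our lower bounds use a simple class of data-generating processes. A *two-period design* has $t_{\max}=2$ and $\lambda(t)=\mathbf 1\{t>1\}$. Whatever the adoption times, its outcomes are
$$Y_{i,1}=0,\qquad Y_{i,2}=g(X_i)+\zeta_i.$$
Here $g$ takes values in $\{0,1\}$, and the $\zeta_i$ are i.i.d. uniform on $(0,1)$, independently of $(X^{(n)},T^{(n)})$. The statistic is the difference-in-differences between unit $i$ and the remaining units, which ranks units by $Y_{i,2}$. A design is specified by $g$ and a law $\nu$ as in Assumption 2.2. For every $\beta$, it satisfies both assumptions and the null hypothesis.

**Theorem 3.2.** *Let $d\ge2$, $\alpha\in(0,1/2]$ and $m\in(0,2)$. There is a two-period design with $E\|X_i\|^m<\infty$ in which each of the following sets has Hausdorff dimension at least $d-1+s(m)$ if $m\ge1/2$, and contains almost every point of $\mathbf R^d$ if $m<1/2$:*

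*(a) the set of $\beta$ at which $\limsup_nE[\phi_n]>\alpha$;*

*(b) for any order-based sequence $\tilde p_n$, the set of $\beta$ at which $\tilde p_n$ fails to track the infeasible $p$-value.*

The sequence in (b) may be chosen with knowledge of the design. Partial likelihood is therefore optimal among order-based methods, in terms of the worst-case dimension of the exceptional set.

The over-rejection that we establish in (a) is small. With more covariates it can be as large as possible.

**Theorem 3.3.** *Let $d\ge4$ and $\alpha\in(0,1)$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(x)/x^2\to0$ as $x\to\infty$. There is a two-period design with $E\,\Phi(\|X_i\|)<\infty$ in which, for $\beta=(1,0,\dots,0)'$,*
$$\limsup_{n\to\infty}E[\phi_n]=1.$$

By Lemma 3.1, this example satisfies every hypothesis of the theorem of Shaikh and Toulis except bounded support.

**Remark 3.1** (*Validity without moments*). Let $r_n=\log n/\sqrt n$. Following Berger and Boos (1994), consider
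$$\bar p_n=\sup\{p_n(b):\|b-\hat\beta_n\|\le r_n/2\}.$$
Lemma 3.1 gives $\bar p_n\ge p_n(\beta)$ with probability tending to one. By (1), the resulting test is asymptotically valid under Assumptions 2.1 and 2.2 alone. The proof of Theorem 3.1 shows that $\bar p_n$ tracks the infeasible $p$-value outside $\mathcal E$, and everywhere if more than two moments exist. Thus validity can always be restored, whereas Theorem 3.2(b) limits agreement with the infeasible test. ∎

## 4 The Examples and Related Discussion

This section is informal, and the proofs do not rely on it.

### 4.1 A Single Outlier

Most of the sample determines $\beta$ to within $n^{-1/2}$. It therefore says little about the relative hazard of two units whose covariates differ by much more than $\sqrt n$. Two moments rule out such pairs.

Suppose instead that the highest hazards belong to many identical units, which we call *anchors*, and one distant unit, the *decoy*. Let the decoy have probability $q$ of adopting first, and give it the lowest statistic. If it adopts $J$th, its fitted probability is about $1/J$. Since $J$ is approximately geometric, the rejection probability is about
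$$\alpha\sum_{J\ge2}q(1-q)^{J-1}\frac J{J-1}=\alpha\bigl(1-q+q\log(1/q)\bigr).\tag{2}$$
This exceeds $\alpha$ when $q<1/e$.

### 4.2 The Exponent

Such a near tie confines $\beta$ to a slab of width about $n^{-1/2}$. To obtain $N$ slabs, we place $N$ copies of the configuration around a circle of radius about $N\sqrt n$. They contribute about $(N/n)(N\sqrt n)^m$ to the $m$th moment, which permits $N\approx(\sqrt n)^{s(m)}$. At $m=1/2$, the slabs begin to fill a fixed fraction of the parameter space.

### 4.3 Rejection with Probability One

For Theorem 3.3, we view three coefficients as a quadratic polynomial. We add many low-hazard units, called *baits*, a few of which adopt by chance. The likelihood rises sharply if the polynomial singles out an adopting bait. Other units, called *guards*, do not adopt and force the polynomial to be nearly nonnegative at the bait positions. The gain is then available only if the leading coefficient is large and positive. That coefficient also raises the fitted hazard of the decoys, which take almost all the weight away from the first adopter.

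## 5 Concluding Remarks

For i.i.d. units with time-invariant covariates, the bounded-support assumption of the first-adopter test can be weakened to two moments, and in general no further. If a null set of coefficients may be ignored, the threshold falls to one half. Our examples fail along very sparse sequences of sample sizes, so they do not measure the distortion in any particular application. We have not determined whether the exceptional set must be null at $m=1/2$, or the least dimension in which Theorem 3.3 holds.

## A Appendix

Write $L(b)=\ell(b)-\ell(\beta)$ and $U=\nabla\ell(\beta)$. Given $X^{(n)}$, the variables $\Lambda(T_i)$ are independent exponentials. Hence $I_j$ has law $P_\beta(\cdot\mid\mathcal R_j)$ given $X^{(n)}$ and $I_1,\dots,I_{j-1}$. We call the $j$th adoption *step $j$*. Positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Lemma 3.1

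We use two lemmas. The first is a covering argument of the kind used in universal coding (Shtarkov, 1987).

**Lemma A.1.** *For $n\ge2$ and any covariates, $P\{\sup_bL(b)>Cd\log n\mid X^{(n)}\}\le1/n$, with $C$ universal.*

*Proof.* Call two vectors equivalent if they satisfy the same inequalities among
$$(X_l-X_i)'b\le k/n,\qquad i,l\le n,\quad k\in\mathbf Z,\quad|k|\le3n\log n.$$
There are at most $n^C$ inequalities, so the usual count for hyperplane arrangements gives at most $n^{Cd}$ classes. Choose a representative $\bar b$ of each class, and put
$$Q(i\mid\mathcal R)=(1-1/n)P_{\bar b}(i\mid\mathcal R)+\frac1{n|\mathcal R|}.$$

We claim that $P_b(i\mid\mathcal R)\le e^{4/n}Q(i\mid\mathcal R)$ for every $b$ in the class. If $(X_l-X_i)'b>2\log n$ for some $l\in\mathcal R$, then $P_b(i\mid\mathcal R)\le n^{-2}\le Q(i\mid\mathcal R)$. Otherwise, for every $l\in\mathcal R$,
$$e^{(X_l-X_i)'\bar b}\le e^{1/n}e^{(X_l-X_i)'b}+n^{-2}.$$
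Summing over $l$ gives $1/P_{\bar b}(i\mid\mathcal R)\le e^{2/n}/P_b(i\mid\mathcal R)$, which proves the claim.

It follows that $e^{L(b)}\le e^4\prod_{j\le M}Q(I_j\mid\mathcal R_j)/P_\beta(I_j\mid\mathcal R_j)$. The partial products form a nonnegative martingale with mean one. The maximal inequality and a union bound over classes complete the proof. ∎

**Lemma A.2.** *Under Assumption 2.2, there is $c>0$ such that, with probability tending to one,*
$$L(\beta+\theta)\le2L(\beta+\theta/2)-cn\min\{\|\theta\|^2,1\}\quad\text{for all }\theta.\tag{3}$$

*Proof.* Choose small balls around $d+1$ affinely independent support points of $\nu$. For every unit vector $e$, two of these balls satisfy $e'(x-y)\ge c$ for all $x$ in the first and $y$ in the second.

Take $t_0$ with $\Lambda(t_0)=\Lambda(t_{\max})/2$. By the law of large numbers, the following hold with probability tending to one:

- At least $cn$ adoptions occur in $(t_0,t_{\max}]$.
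- Each ball contains at least $cn$ units with $T_i>t_{\max}$.
- $\sum_ie^{X_i'\beta}\mathbf 1\{T_i>t_0\}\le Cn$.

The last statement needs no moment condition, because $we^{-\Lambda(t_0)w}$ is bounded in $w>0$. At each step in $(t_0,t_{\max}]$, every ball therefore has probability at least $c$ under $P_j=P_\beta(\cdot\mid\mathcal R_j)$.

Let $Q_j=P_{\beta+\theta}(\cdot\mid\mathcal R_j)$ and $f_j=\log(Q_j/P_j)$. Direct calculation gives
$$2L(\beta+\theta/2)-L(\beta+\theta)=-2\sum_{j\le M}\log\sum_i\sqrt{P_j(i)Q_j(i)}\ \ge\ \sum_{j\le M}\sum_iP_j(i)\bigl(e^{f_j(i)/2}-1\bigr)^2.$$
Since $f_j(i)$ equals $X_i'\theta$ plus a constant, $|f_j|\ge c\|\theta\|/2$ throughout one of the balls. This proves (3). ∎

We now prove Lemma 3.1. With probability tending to one, the two lemmas confine $\{b:L(b)\ge0\}$ to a ball of radius $C\sqrt{\log n/n}$ around $\beta$. The covariates then span $\mathbf R^d$ affinely, so $L$ is strictly concave. A unique maximizer exists, and the first rate follows.

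The score $U$ is the sum over $j\le M$ of the martingale differences $X_{I_j}-\sum_iP_j(i)X_i$. Doob's inequality gives
$$E[\|U\|^2\mid X^{(n)}]\le4E\Bigl[\sum_{j\le n}\|X_{I_j}\|^2\Bigm|X^{(n)}\Bigr]=4\sum_i\|X_i\|^2.$$
With two moments, $U=O_P(\sqrt n)$. Concavity gives $2L(\beta+\theta/2)\le U'\theta$, so (3) yields $cn\|\hat\beta_n-\beta\|\le\|U\|$. This is the second rate. ∎

With two moments we also obtain
$$\sup_bL(b)\le U'(\hat\beta_n-\beta)=O_P(1).\tag{4}$$
If $\nu$ has finite support, all these arguments hold uniformly over bounded sets of $\beta$, and $\|\nabla^2L\|\le Cn$ everywhere.

### A.2 Proof of Theorem 3.1

We have $|p_n(b)-p_n(\beta)|\le\|\omega(b)-\omega(\beta)\|_1$. The final assertion of the theorem follows from tracking and (1), so it suffices to control the weights.

For (a), two moments imply $\max_i\|X_i\|=o_P(\sqrt n)$. By Lemma 3.1, $\max_i|X_i'(\hat\beta_n-\beta)|=o_P(1)$, which proves the claim.

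For (b), define
$$\Delta_n(\beta)=\sup_{\|b-\beta\|\le r_n}\|\omega(b)-\omega(\beta)\|_1.$$
Let $\mathcal E$ be the set of $\beta$ at which $\Delta_n(\beta)$ does not tend to zero in probability. By Lemma 3.1, we need only bound its dimension.

Let $F(b)=\max_iX_i'b$, and call $X_i$ a *maximizer at $b$* if it attains this maximum. Say that the sample is *$\delta$-rough at $\beta$* if there are two points within distance $\delta$ of $\beta$ with maximizers more than $1/\delta$ apart.

**Step 1: Stability away from rough points.** Suppose the sample is not $\delta$-rough at $\beta$. Let $X_*$ be a maximizer at $\beta$, and let $g_i=(X_*-X_i)'\beta\ge0$. For $\|\theta\|\le\delta$ and a maximizer $X_l$ at $\beta+\theta$,
$$F(\beta+\theta)\le X_*'\beta+X_l'\theta\le X_*'(\beta+\theta)+1.$$
Taking $\theta$ of length $\delta$ in the direction of $X_i-X_*$ gives $\delta\|X_i-X_*\|\le1+g_i$. Hence, for $\|b-\beta\|\le r_n$,
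$$|(X_i-X_*)'(b-\beta)|\le(r_n/\delta)(1+g_i).$$

Now fix $\eta\in(0,1/2)$ and suppose $\delta\ge n^{\eta-1/2}$. Measure weights relative to that of $X_*$. Those with $g_i\le4\log n$ change by a factor $1+o(1)$, uniformly. The others sum to $O(1/n)$ at both $b$ and $\beta$. Thus $\Delta_n(\beta)$ is bounded by a deterministic sequence that tends to zero.

**Step 2: Counting rough cubes.** Cover a fixed bounded region by a grid of cubes of side $\delta\le1$. Call a cube rough if the sample is $\delta$-rough at one of its points. For $x>0$, let $N_x=\#\{i:\|X_i\|>x\}$. We claim that the number of rough cubes is at most
$$C\delta^{1-d}(N_x+\delta x).\tag{5}$$

Let $b_0$ be any point of a rough cube, with maximizer $X_*$. The function
$$G(\theta)=F(b_0+\theta)-X_*'(b_0+\theta)$$
is convex and nonnegative, and it vanishes at zero. Some $b$ within $(1+\sqrt d)\delta$ of $b_0$ has a maximizer $X_i$ with $\|X_i-X_*\|>1/(2\delta)$. Moving a distance $\delta$ from $b$ in the direction of $X_i-X_*$, we find $\theta$ with $G(\theta)\ge1/2$ and $\|\theta\|_1\le\rho$, where $\rho=\sqrt d(2+\sqrt d)\delta$.

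By convexity, $G(\pm\rho e_k)\ge1/2$ for some coordinate vector $e_k$ and some sign. The right derivative of $F$ along $e_k$ therefore rises by at least $1/(2\rho)$ between $b_0-\rho e_k$ and $b_0+\rho e_k$.

On any line parallel to $e_k$, this derivative is a nondecreasing step function whose values are $k$th coordinates of the $X_i$. At most $2N_x$ of its jumps begin or end outside $[-x,x]$. The remaining jumps have total size at most $2x$. Applying Markov's inequality to the latter, we see that the points $b_0$ on the line at which such a rise occurs have length at most $4\rho N_x+8\rho^2x$. Integrating over lines and summing over $k$ bounds the volume of the rough cubes by $C(\delta N_x+\delta^2x)$. This proves (5).

**Step 3: The exceptional set.** Write $s=s(m)$. For $n=2^k$, take $\delta_k=n^{\eta-1/2}$ and $x=n^{3/(2+2m)}$. Then $EN_x\le Cnx^{-m}=Cn^{s/2}$ and $\delta_kx=n^{\eta+s/2}$.

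Call a cube of side $\delta_k$ *bad* if it is rough with probability at least $1/k$ in a sample of size $2^k$. By (5), there are at most $Ck\,\delta_k^{1-d}\,2^{k(\eta+s/2)}$ bad cubes. The points lying in bad cubes for infinitely many $k$ therefore form a set of Hausdorff dimension at most
$$d-1+\frac{s+2\eta}{1-2\eta}.$$

Let $\beta$ lie in the region but outside this set, and let $2^k\le n<2^{k+1}$. We pass to sample size $n$ by subsampling, in the manner of Clarkson and Shor (1989). Roughness at $\beta$ is witnessed by two units, and it persists in any subsample that contains both. A random subsample of size $2^k$ contains both with probability at least $1/4$. For large $k$, the sample of size $n$ is therefore $\delta_k$-rough at $\beta$ with probability at most $4/k$.

Step 1 now gives $\beta\notin\mathcal E$. Letting $\eta\downarrow0$ and covering $\mathbf R^d$ by countably many bounded regions completes the proof. ∎

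### A.3 Constructing a Design in Stages

Both examples start from a finitely supported law $\nu_0$ that is not concentrated on a hyperplane, with $g=0$ on its support. Put $n_0=1$. At stage $j$, we choose $n_j>n_{j-1}$ and a finitely supported measure $\kappa_j$ with total mass $|\kappa_j|$. We then set
$$\nu_j=(1-|\kappa_j|/n_j)\nu_{j-1}+\kappa_j/n_j.$$
The mass of $\kappa_j$ at a point is the expected number of units there at sample size $n_j$. The added points will be new, so we may choose $g$ on them freely.

Let $\Phi$ be the relevant moment function, and suppose that
$$|\kappa_j|/n_j\le2^{-j}/n_{j-1},\qquad n_j^{-1}\int\Phi(\|x\|)\,d\kappa_j\le2^{-j}.\tag{6}$$
Then $\nu_j$ converges in total variation to a law $\nu$ with $\int\Phi(\|x\|)\,d\nu<\infty$. This law dominates a positive multiple of $\nu_0$, so it satisfies Assumption 2.2. For every $\beta$, samples of size $n_j$ from $\nu$ and $\nu_j$ differ in total variation by at most
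$$n_j\sum_{l>j}|\kappa_l|/n_l\le2^{-j}.$$

It therefore suffices to analyze one stage as $n\to\infty$, with $\nu_{j-1}$ fixed. We call the units drawn from $\nu_{j-1}$ the *background*. We write $\ell^\circ$, $L^\circ$ and $U^\circ$ for quantities computed from them alone. Their number is $n(1-o_P(1))$, so the conclusions of Section A.1 for finitely supported laws apply.

### A.4 Proof of Theorem 3.2

Let $a(b)$ and $\psi(b)$ be the radius and angle of $(b_1,b_2)$, and let $e(\psi)=(\cos\psi,\sin\psi,0,\dots,0)'$. A *circle* is a set on which only $\psi(b)$ varies. For integers $h\ge2$, let
$$B_h=\{b:\|b\|\le h,\ a(b)\ge1/h\}.$$

Let $u=\sigma\sqrt n$, let $N$ be even, and put $\psi_l=2\pi l/N$. For each $l$ modulo $N$, add the two points
$$A_l=20Nu\,e\bigl(\psi_l-\tfrac{\pi}{2N}\bigr),\qquad D_l=A_l+u\,e\bigl(\psi_l+\tfrac\pi2\bigr).$$
Units at $A_l$ are anchors, with expected number $K$ and $g=1$. Units at $D_l$ are decoys, with expected number $1/8$ and $g=0$. Together they form *cluster $l$*.

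On a circle in $B_h$, define *arc $l$* by
$$|\psi(\beta)-\psi_l|<\pi/2,\qquad w:=K^{-1}\exp\{(D_l-A_l)'\beta\}\in[1/8,1/5].$$
Its *lower end* is the part where $w\le1/7$, and its *upper end* is the part where $w\ge1/6$. For large $n$, each end has angular length at least $c/(hu)$.

**Lemma A.3.** *Let $\alpha\le1/2$. There are $K$ and $c_1>0$, and for each $h$ a number $\Gamma$, none depending on the background, with the following property. For every background there is $\sigma$ such that, if either*

- *$N\to\infty$ and $N=o(\sqrt n)$, or*
- *$N$ is the largest even integer not exceeding $u/\Gamma$,*

*then for all large $n$ and every arc in $B_h$:*

*(i) $E[\phi_n]\ge1.005\,\alpha$ throughout the arc;*

*(ii) every order-based $\tilde p_n$ satisfies $E|\tilde p_n-p_n(\beta)|\ge c_1$ throughout one of its two ends.*

*Proof.* By rotation, consider arc $0$, and write $t(b)=(D_0-A_0)'b=ub_2$. We choose constants in the following order: $\varepsilon$ small, $K$ large, $\eta\le\varepsilon$ small, $\Gamma$ large and $\sigma$ large. Only $\sigma$ will depend on the background. In both cases of the lemma, $u/N\ge\Gamma$ for large $n$.

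**Step 1: Separation.** Let
$$\mathcal N=\{b:\|b-\beta\|\le1/(2h),\ |\psi(b)|\le\pi/(4N)\}.$$
For any fixed $H$, taking $\Gamma$ large ensures that $\mathcal N$ contains every $b$ near $\beta$ with $|t(b)|\le H$. In particular, $\beta\in\mathcal N$.

Give clusters $l=0,1,-1,2,-2,\dots$ the ranks $k=0,1,2,3,4,\dots$. For $b\in\mathcal N$, the angle between $b$ and the anchor point of rank $k$ is within $\pi/(4N)$ of $\pi(k+1/2)/N$. Writing $a=a(b)$, we obtain the following bounds.

- Points of rank $k<N/2$ have index at least $ua$. All other added points have index at most $-ua$. We call these points *high* and *low*, respectively.
- For $k<k'<N/2$, the index of the anchor point of rank $k$ exceeds that of rank $k'$ by at least $20uak'/N$.
- For $1\le k<N/2$, the two indices in the cluster of rank $k$ differ by between $uak/N$ and $8uak/N$. For $k=0$, they differ by at most $ua/N$.

Thus any two high points other than the pair $A_0,D_0$ have indices differing by at least $\Gamma k'/(2h)$, where $k'$ is the larger of their ranks. Their order is the same throughout $\mathcal N$.

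Divide the units into ordered *blocks*. Cluster $0$ comes first. Each remaining high point forms a block, in decreasing order of index. The background comes next, and the low points come last.

Let $\xi$ be the sum of $e^{-\Gamma k'/(2h)}$ over pairs of high units in different blocks. For large $\Gamma$,
$$E\xi\le5K^2\sum_{k'\ge1}k'e^{-\Gamma k'/(2h)}\le\varepsilon\eta/2.$$
A unit precedes another whose index is larger by $z$ with probability at most $e^{-z}$. With probability $1-O(\varepsilon)$, therefore, $\xi\le\eta/2$, the observed adoptions respect the block order, every high unit adopts by $t_{\max}$, and no low unit does. On this event,
$$\ell(b)=\ell_0(t(b))+\ell^\circ(b)-\Pi(b)+\text{constant}.\tag{7}$$
Here $\ell_0\le0$ is the log partial likelihood within cluster $0$, and
$$\Pi(b)=\sum_{j\le M}\log\Bigl(1+\frac{\text{weight of the blocks after that of }I_j}{\text{weight still at risk in the block of }I_j}\Bigr)\ge0.$$
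On $\mathcal N$ we have $\Pi\le\xi+o(1)\le\eta$.

Suppose cluster $0$ has $K'$ anchors, and the first adopter is the one with the $r$th largest statistic. Let $q(b)$ be the decoys' share of the weight of that cluster. The total of $\omega_i(b)$ outside the cluster is at most $\Pi(b)$, so
$$\bigl|p_n(b)-(r/K')(1-q(b))\bigr|\le\Pi(b).\tag{8}$$
Given $(X^{(n)},T^{(n)})$, the rank $r$ is uniform on $\{1,\dots,K'\}$.

**Step 2: A comparison.** By (7), $L^\circ(\hat\beta_n)\ge\ell_0(t(\beta))-1$. Hence (3) and (4) give $\|\hat\beta_n-\beta\|\le C/\sqrt n$ outside an event of probability $O(\varepsilon)$. On the ball of radius $(C+1)/\sqrt n$ around $\beta$, we may likewise assume $\|\nabla\ell^\circ\|\le C_2\sqrt n$. These constants do not depend on $\Gamma$ or $\sigma$.

Given a bounded number $t^*$, obtain $b^*$ from $\hat\beta_n$ by replacing its second coordinate with $t^*/u$. For large $\Gamma$ and $\sigma$, the point $b^*$ lies in this ball and in $\mathcal N$. By concavity, $\ell(b)\ge\ell(b^*)$ on the segment from $b^*$ to $\hat\beta_n$. Along that segment, therefore,
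$$\ell_0(t^*)-\ell_0(t(b))+\Pi(b)\le\eta+C_2|t(b)-t^*|/\sigma.\tag{9}$$

**Step 3: No decoy in cluster $0$.** We show that $\Pi(\hat\beta_n)\le2\varepsilon$. If $N=o(\sqrt n)$, this holds because $\hat\beta_n\in\mathcal N$.

In the other case, use (9) with $t^*=t(\beta)$, noting that $\ell_0$ is constant. At points of the segment with $|\psi(b)|\le2\pi/N$, we have $|t(b)|\le Ch\Gamma$. For large $\sigma$, this gives $\Pi(b)\le2\varepsilon$ at those points.

Both $A_1$ and $A_{-1}$ are occupied with probability at least $1-\varepsilon$. If $|\psi(b)|=2\pi/N$, one of them has a larger index than $A_0$. The last step of cluster $0$ then gives $\Pi(b)\ge\log2$. Hence the segment never reaches this angle, and $\Pi(\hat\beta_n)\le2\varepsilon$.

By (8), the conditional rejection probability in this case is at least $\alpha-O(\varepsilon)$.

**Step 4: One decoy in cluster $0$.** Suppose the decoy adopts $J$th, where $2\le J\le K'$. Up to a constant,
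$$\ell_0(t)=t-\sum_{i=0}^{J-1}\log(K'-i+e^t).$$
This function is strictly concave and has a finite maximizer $t^*$. Outside an event of probability $\varepsilon$, there are finitely many possible pairs $(K',J)$. For small $\eta$ and large $\sigma$, inequality (9) therefore gives $|t(\hat\beta_n)-t^*|\le\varepsilon$ and $\Pi(\hat\beta_n)\le2\varepsilon$.

As $K\to\infty$, we have $K'/K\to1$ in probability, and $J$ converges to a geometric variable with parameter $q=w/(1+w)\in[1/9,1/6]$. For fixed $J$, the first-order condition gives $e^{t^*}/(K'+e^{t^*})\to1/J$. These limits are uniform in $w$. Since $\alpha J/(J-1)\le1$, inequality (8) shows that the conditional rejection probability is at least
$$\alpha\sum_{J\ge2}q(1-q)^{J-1}\frac J{J-1}-O(\varepsilon)=\alpha\bigl(1-q+q\log(1/q)\bigr)-O(\varepsilon)\ge1.13\,\alpha-O(\varepsilon).$$

The number of decoys in cluster $0$ is asymptotically Poisson with mean $1/8$. Part (i) follows because $e^{-1/8}(1+1.13/8)>1.007$.

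**Step 5: Other procedures.** We use Le Cam's two-point method. Take $\beta$ in the lower end and $\bar\beta$ in the upper end of the arc, so that $\|\beta-\bar\beta\|\le C/u$. The Kullback–Leibler divergence between the two background samples is $O(\sigma^{-2})$. For large $\sigma$, we can couple the experiments with identical covariates and outcomes so that the backgrounds agree with probability at least $1-\varepsilon$. The orders within the other high blocks are uniform, and we take them to agree as well.

Consider the event that cluster $0$ has exactly one decoy, $|K'/K-1|\le0.01$, the decoy adopts second, and $r\ge K'/2$. Under either coefficient, its probability is bounded below by an absolute constant. Given the covariates and the decoy's position, the order of the anchors is uniform under both. We can therefore make this event occur in both experiments, with the same order, with probability at least some absolute $c_0>0$.

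By Step 1, the two data sets then have the same covariates, outcomes and observed order, except on an event of probability $O(\varepsilon)$. On the other hand, $q(\bar\beta)-q(\beta)\ge0.01$, so (8) gives
$$p_n(\beta)-p_n(\bar\beta)\ge0.005-2\varepsilon.$$
For small $\varepsilon$, the mean absolute errors of $\tilde p_n$ at $\beta$ and $\bar\beta$ thus sum to at least a positive constant $2c_1$. This holds for every such pair. If the error is below $c_1$ at one point of the lower end, it is consequently at least $c_1$ throughout the upper end. ∎

We now assemble the stages, with $\Phi(x)=x^m$. By Section A.3, any $\beta$ that lies in an arc at infinitely many stages belongs to the set in (a). Any $\beta$ that lies infinitely often in an end selected by Lemma A.3(ii) belongs to the set in (b). At each stage, either family contains an interval of length at least $c/(hu)$ in each period $2\pi/N$ of each circle in $B_h$. We treat the two families together.

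*The case $m<1/2$.* Use the second choice of $N$, and use each $h$ at infinitely many stages. The added points have norm $O(n)$ and total expected number $O(\sqrt n)$. Their contribution to the $m$th moment is $O(n^{m-1/2})$, so (6) holds for large $n$.

Fix a circle in $B_h$. At the stages that use $h$, the intervals cover a fraction of each period that is bounded away from zero, because $\Gamma$ does not depend on the background. The periods shrink to zero. The points covered infinitely often therefore occupy at least a fixed fraction of every interval of the circle. By the Lebesgue density theorem, they have full measure on the circle. Fubini's theorem and a union over $h$ complete this case.

*The case $1/2\le m<2$.* Use $h=2$ and $N\sim n^{s/2}/\log n$, where $s=s(m)$. The contribution to the $m$th moment is
$$O(N^{1+m}n^{m/2-1})=o(1),$$
so (6) again holds for large $n$. Take each $n_j$ large enough that also $\sigma\le\log n_j$.

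We use two published facts.

1. If intervals of radii $r_i\to0$, enlarged to radii $r_i^{s'}$ with $0<s'<1$, cover almost every point infinitely often, then the points covered infinitely often by the original intervals have dimension at least $s'$. This is the mass transference principle (Beresnevich and Velani, 2006, Theorem 2).
2. A Borel set in $\mathbf R^{d-1}\times\mathbf R$ has dimension at least $d-1+s$ if its fibers over a set of positive measure have dimension at least $s$. This follows from Mattila (1995, Theorem 7.7).

For any $s'<s$, the enlarged intervals cover the whole circle at all late stages. The first fact gives dimension at least $s$ on every circle in $B_2$. The second, applied in polar coordinates, gives dimension at least $d-1+s$. ∎

### A.5 Proof of Theorem 3.3

We take $d=4$. For larger $d$, the added points are padded with zeros.

Fix a background and $\varepsilon>0$. We construct a stage with $O(1)$ expected added units, all of norm $O(\sqrt n)$, whose rejection probability is $1-O(\varepsilon)$ for large $n$. Since $\Phi(x)=o(x^2)$, such a stage satisfies (6) for large $n$. Taking $\varepsilon\to0$ across stages then proves the theorem.

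**Step 1: The stage.** For $k=1,\dots,J$, *level $k$* consists of the positions $y=2k+l/N_k$ with $l=1,\dots,N_k$. Given $\gamma_1>0$ and $\tau>0$, define recursively
$$N_k=\lceil e^{\gamma_k\tau}\rceil,\qquad z_k=\gamma_kN_k^2,\qquad\gamma_{k+1}=16J^3z_k,$$
and put $\gamma_0=z_0=0$.

Let $u=\sigma\sqrt n$, $v_y=(1,y,y^2)$ and $v=(0,0,1)$. Write $b-\beta=(h,\theta/u)$, with $h\in\mathbf R$ and $\theta\in\mathbf R^3$. The quadratic $f(y)=\theta'v_y$ has leading coefficient $t=\theta'v$.

Add the following points, with baits and guards at every position $y$ of every level $k$. The *shift* is the change in the index due to $\theta$.

| Type | Covariates | Expected number | Shift |
|---|---|---|---|
| anchor | $(3\log n,\ 0)$ | $K$ | $0$ |
| decoy | $(3\log n-D,\ uv)$ | $K$ | $t$ |
| bait | $(\log\rho,\ u(\gamma_kv-z_kv_y))$ | $\mu/(\rho JN_k)$ | $\gamma_kt-z_kf(y)$ |
| guard | $(\log\rho,\ -uZv_y)$ | $\rho^{-1/2}$ | $-Zf(y)$ |

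Set $g=1$ at the anchor point and $g=0$ at the other added points.

First choose $K$, $Q$ and $D>0$ so that the following holds with probability $1-O(\varepsilon)$ for large $n$:

- There are between $1$ and $Q$ anchors and between $1$ and $Q$ decoys. They all adopt before every other unit and before $t_{\max}$, and the first adopter is an anchor.

Choose $\tau$ with $Qe^{D-\tau/2}<\alpha$. Choose $\mu$ with $e^{-\mu/2}\le\varepsilon$, and $J$ with $\mu^2/J\le\varepsilon$. From now on, $c$ and $C$ may depend on these constants and on the background. They do not depend on $\gamma_1$, $\rho$, $Z$ or $\sigma$, which we choose in that order.

A bait or guard adopts by $t_{\max}$ with probability $1-e^{-\rho}\in[\rho/2,\rho]$. The numbers of adopting baits in the levels are thus asymptotically independent Poisson variables with means between $\mu/(2J)$ and $\mu/J$. For small $\rho$ and large $n$, the following also hold with probability $1-O(\varepsilon)$:

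- Some bait adopts by $t_{\max}$, and no level contains two such baits.
- Every position has a guard, and no guard adopts by $t_{\max}$.
- At $\beta$, the baits at any position of level $k$ have total weight at most $2\mu/(JN_k)$. The guards have total weight at most one.
- At least $cn$ background units adopt by $t_{\max}$. At $\beta$, the background weight at risk stays between $cn$ and $Cn$.
- The background satisfies (3), $\sup L^\circ\le C$ and $\|U^\circ\|\le C\sqrt n$.

We work on the intersection of these events. Let $k$ be the highest level with an adopting bait, and let $y^*$ be that bait's position.

**Step 2: Decomposition and localization.** At each step after the anchors and decoys have adopted, let $W_j(b)$ be the background weight at risk. Let $V_j(b)$ be the weight of the baits and guards at risk. Then
$$L(b)=L_{\rm top}(b)+L^\circ(b)+L_{\rm bait}(b)-\Pi(b)+\Pi(\beta).\tag{10}$$
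Here $L_{\rm top}$ is the contribution of the anchor and decoy steps, and
$$L_{\rm bait}(b)=\sum_{\text{bait steps}}\Bigl[X_{I_j}'(b-\beta)-\log\frac{W_j(b)}{W_j(\beta)}\Bigr],\qquad\Pi(b)=\sum\log\Bigl(1+\frac{V_j(b)}{W_j(b)}\Bigr).$$
The last sum runs over all bait and background steps.

Any step contributes to $L$ at most the negative logarithm of its true probability. Hence $L_{\rm top}\le C$, and the bait steps contribute at most $O(\log n)$. The background steps contribute at most $L^\circ(b)+\Pi(\beta)$, and $\Pi(\beta)\le C$.

Thus $L(b)\ge0$ implies $L^\circ(b)\ge-O(\log n)$. By (3), it implies $\|b-\beta\|=O(\sqrt{\log n/n})$. In particular, $\hat\beta_n$ exists and is unique. Uniformly on this ball, $h\log n=o(1)$ and $W_j(b)/W_j(\beta)=1+o(1)$.

**Step 3: An upper bound when $t\le\tau/2$.** Let $b$ lie in this ball, and let $G=\max_y\{-Zf(y)\}$ be the largest shift of a guard. That guard is at risk at every background step. By Bernoulli's inequality,
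$$\Pi(b)\ge cn\log\Bigl(1+\frac{\rho e^G}{Cn}\Bigr)\ge\log(1+c\rho e^G)\ge(G-C_\rho)_+,$$
where $C_\rho>0$ does not depend on $Z$ or $\sigma$.

Set $Z=Jz_J(1+C_\rho)$. At most $J$ baits adopt, so their terms $-z_{k'}f(y)$ sum to at most
$$Jz_JG_+/Z\le\Pi(b)+1.$$
If $t\le\tau/2$, then (10) gives
$$L(b)\le C+(\gamma_k+J\gamma_{k-1})\tau/2\le C+\tfrac58\gamma_k\tau.\tag{11}$$

**Step 4: A better coefficient.** Let $b^*$ have $h=0$ and $f(y)=\tau(y-y^*)^2$, so that $t=\tau$. Every guard has nonpositive shift, and the baits at $y^*$ have shift $\gamma_k\tau$. Any other position, in level $k'$ say, is at distance between $1/N_{k'}$ and $2J$ from $y^*$. The baits there have shift in $[-4J^2z_{k'}\tau,\,0]$. Therefore
$$L_{\rm bait}(b^*)\ge\gamma_k\tau-4J^3z_{k-1}\tau-o(1)\ge\tfrac34\gamma_k\tau-o(1).$$

We bound the other terms of (10) in turn.

- Since $e^{\gamma_k\tau}\le N_k$, we have $V_j(b^*)\le4\mu+1$. Hence $\Pi(b^*)\le C$.
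- Anchors and decoys have shifts in $[0,\tau]$, and all other units have a vanishing share of the weight at their steps. Hence $L_{\rm top}(b^*)\ge-2Q\tau-o(1)$.
- We have $L^\circ(b^*)\ge-C\|\theta\|/\sigma-C\|\theta\|^2/\sigma^2$. There are finitely many possible $y^*$, so this is at least $-1$ for large $\sigma$.

Consequently,
$$L(b^*)\ge\tfrac34\gamma_k\tau-C.\tag{12}$$

Choose $\gamma_1$ so large that $\gamma_1\tau/8$ exceeds the sum of the constants in (11) and (12). Since $\gamma_k\ge\gamma_1$, the maximizer $\hat\beta_n$ must have $t>\tau/2$.

The first adopter is an anchor, so only anchors and background units can have statistics at least as large as its own. Their total fitted weight is at most $(1+o(1))Qn^3$. A single decoy has fitted weight at least $(1-o(1))n^3e^{\tau/2-D}$. Hence, for large $n$,
$$p_n(\hat\beta_n)\le(1+o(1))\,Qe^{D-\tau/2}<\alpha,$$
and the test rejects. ∎
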